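\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\Leb}{Leb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title[Greatest copulas]{A complete characterization of sets on which given values always admit a greatest bivariate copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bivariate copulas with given values at a point, on a grid or on a decreasing set have a greatest element, while those with a given diagonal section in general do not. We determine all closed subsets of the unit square for which a greatest copula exists whenever the given values are those of some copula. Once the boundary of the square is added to the set, there are exactly two obstructions. One is an increasing pair of points that spans an otherwise empty rectangle of half-perimeter less than one. The other is a set of positive mass, for some copula, of points at which the set looks like a track. For a finite set, the dimension of the family of undominated copulas is at most the number of points one has to add to destroy all empty rectangles spanned by increasing pairs. Equality holds for suitable values if the set lies in the open upper left quarter of the square. The largest dimension possible with $n$ points has order $n\log n$.
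\end{abstract}
\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, whatever we know about a joint distribution beyond its marginals is information about its copula. Often it consists of the values of the copula on a subset $S$ of the unit square. If there is a pointwise greatest copula with these values, then this one copula maximizes the expectation of every continuous supermodular function \cite{Tche}, and so takes over the role of the Fr\'echet--Hoeffding upper bound. All copulas in this paper are bivariate.

The existence of a greatest copula has been examined for one kind of set after another. It holds for a single point \cite[Theorem 3.2.3]{Nels} and for a finite grid by Carley \cite{Carl} (see \cite{AmDiFe} for general product sets). Tankov \cite{Tank} found the greatest quasi-copula with given values on any compact set and proved that it is a copula when the set is decreasing. Following Nelsen et al.\ \cite{NeQuRoUb}, he also noted that this fails already for two points of the diagonal. Weaker sufficient conditions for his bounds to be copulas are due to Bernard et al.\ \cite{BeJiVa,BeLiMaZh}. For the diagonal there is always a least copula \cite{Bert,FrNe}, but a greatest one exists only for special sections. These were identified by Kokol Bukov\v{s}ek et al.\ \cite{KoMoSt}, and for tracks by Ouyang et al.\ \cite{OuSuZh}. Omladi\v{c} and \v{S}kulj \cite{OmSk} described what takes its place: the \emph{undominated} (that is, maximal) copulas with a given diagonal section form a family $C_\psi$ indexed by a function $\psi$.

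We ask which sets $S$ leave room for this phenomenon. Say that $S$ \emph{always admits a greatest copula} if, for every copula $C$, the copulas equal to $C$ on $S$ have a greatest element. Nothing is lost by assuming that $S$ is closed and contains the boundary of the square. Our main result, Theorem \ref{thm-main}, says that such a set always admits a greatest copula if and only if
\[
 \inf\sum_{i=1}^n\min\{x_i-x_{i-1},\,y_i-y_{i-1}\}=0
\]
for all $a\le b$ in $S$ at $\ell^1$-distance less than $1$, where the infimum runs over the chains $a=(x_0,y_0)\le\dots\le(x_n,y_n)=b$ in $S$. In words, $a$ and $b$ must be joined within $S$ by almost perfect staircases. The theorem also shows that this can fail in just two ways, one modelled on the two-point example and the other on a track. The greatest copula need not be the greatest quasi-copula (Example \ref{ex-quasi}), so the method of \cite{Tank,BeJiVa,BeLiMaZh} cannot give this result. We adopt the viewpoint of \cite{OmSk} instead and prove that there is only one undominated copula.

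For finite sets we also count the free parameters which play the part of $\psi$. Their number is at most the number of points needed to complete all staircases, and this bound is attained for sets in the open upper left quarter of the square (Theorem \ref{thm-finite}). Finite staircase conditions are known in two other subjects. They are a one-sided version of the arborally satisfied sets of Demaine et al.\ \cite{DHIKP}, whose greedy algorithm we borrow. They also correspond to Qureshi's criterion for the inner $2$-minors of a collection of cells to form a Gr\"obner basis \cite{Qure} (cf.\ \cite[Proposition 2.1]{MaRiRo}). That criterion expresses that exchanges of mass within empty rectangles lead from a given table to a unique final one. It is a discrete relative of our uniqueness statement, although our proofs do not use it.

Section \ref{s-prelim} collects the preliminaries. Section \ref{s-obst} treats the two obstructions and builds staircases in their absence. Section \ref{s-unique} contains the uniqueness argument. In Section \ref{s-main} we prove the main theorem, give a formula for the greatest copula when staircases exist at all distances, and discuss examples. Finite sets are the subject of Section \ref{s-finite}.

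\section{Preliminaries}\label{s-prelim}

Let $\I=[0,1]$ and let $\partial$ be the boundary of $\I^2$. Throughout the paper, \emph{$S$ is a closed set with $\partial\subseteq S\subseteq\I^2$}. This is no restriction, as copulas are continuous and all agree on $\partial$.

For points $a=(a_1,a_2)$ and $b=(b_1,b_2)$ we write $a\le b$, respectively $a<b$, if the inequality holds in both coordinates. We then put
\[
 [a,b]=[a_1,b_1]\times[a_2,b_2],\qquad |b-a|=(b_1-a_1)+(b_2-a_2).
\]
We write $p\searrow q$ if $p_1<q_1$ and $p_2>q_2$. Two such points are called \emph{discordant}, and they span the open rectangle $R(p,q)=(p_1,q_1)\times(q_2,p_2)$. A \emph{chain} is a set without discordant pairs. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

By a \emph{distribution} we mean the distribution function $F$ of a probability measure $\mu_F$ on $\I^2$ whose marginals have bounded densities. So $F$ is Lipschitz, horizontal and vertical lines are $\mu_F$-null, and
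\[
 \mu_F([a,b])=V_F([a,b]):=F(a)+F(b)-F(a_1,b_2)-F(b_1,a_2).
\]
A \emph{copula} is a distribution with uniform marginals. Denote by $\CC(S,F)$ the set of distributions equal to $F$ on $S$. They all have the marginals of $F$, so this set is compact in the uniform norm. A member $G$ is \emph{undominated} if no other member $G'$ satisfies $G'\ge G$.

\begin{definition}\label{def-main}
\begin{enumerate}[(a)]
\item A \emph{gap} of $S$ is a pair $a<b$ with $[a,b]\cap S=\{a,b\}$. It is \emph{short} if $|b-a|<1$.
\item A point $c\in S$ is \emph{thin} if it has a neighbourhood in which no point of $S$ is discordant with $c$.
\item A subset of $\I^2$ is \emph{marginally null} if it lies in $(Z\times\I)\cup(\I\times Z)$ for some Lebesgue null set $Z$.
\item For $a\le b$ in $S$ let
\[
 \Delta(a,b)=\inf\sum_{i=1}^n\min\{x_i-x_{i-1},\,y_i-y_{i-1}\},
\]
the infimum being taken over all finite chains $a=(x_0,y_0)\le\dots\le(x_n,y_n)=b$ in $S$.
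\end{enumerate}
\end{definition}

Since $\partial\subseteq S$, the rectangle of a gap lies in $(0,1)^2$. Clearly $\Delta(a,c)\le\Delta(a,b)+\Delta(b,c)$ for $a\le b\le c$ in $S$.

We need the following consequence of Kellerer's duality theorem \cite{Kell}; see \cite[Proposition 2.1]{BeGoMaSc}.

\begin{proposition}\label{prop-kellerer}
Let $\alpha$ be a Borel probability measure on a compact metric space $X$, and let $E\subseteq X\times X$ be Borel. Either $\pi(E)>0$ for some probability measure $\pi$ with both marginals $\alpha$, or $E\subseteq(Z\times X)\cup(X\times Z)$ for a Borel set $Z$ with $\alpha(Z)=0$.
\end{proposition}

In particular, a Borel set is marginally null if and only if every copula gives it mass zero.

The next lemma is the usual exchange argument of optimal transport (cf.\ \cite{Tche,BeGoMaSc}). It rests on the fact that, for $p\searrow q$,
\begin{equation}\label{eq-swap}
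 \delta_{p\wedge q}+\delta_{p\vee q}-\delta_p-\delta_q
 \ \text{ has distribution function }\ \mathbf 1_{[p_1,q_1)\times[q_2,p_2)},
\end{equation}
where $\delta_p$ is the unit mass at $p$.

\begin{lemma}\label{lem-carrier}
\begin{enumerate}[(a)]
\item Every member of $\CC(S,F)$ lies below an undominated member.
\item If $F$ is undominated in $\CC(S,F)$, then there is a Borel set $A\subseteq(0,1)^2$ with $\mu_F(A)=1$ such that $R(p,q)$ meets $S$ whenever $p,q\in A$ and $p\searrow q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the members above the given one, choose one with the largest integral over $\I^2$.

(b) Apply Proposition \ref{prop-kellerer} to $\alpha=\mu_F$ and the Borel set
\[
 E=\{(p,q)\mid p\searrow q,\ R(p,q)\cap S=\emptyset\}.
\]
The second alternative is our claim. Under the first one,
\[
 \mu_F+\frac12\int_E(\delta_{p\wedge q}+\delta_{p\vee q}-\delta_p-\delta_q)\,d\pi(p,q)
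\]
is a probability measure with the same marginals as $\mu_F$. By \eqref{eq-swap}, and since lines are null, its distribution function at $z$ is
\[
 F(z)+\tfrac12\,\pi\{(p,q)\in E\mid z\in R(p,q)\}.
\]
The added term vanishes on $S$ and has a positive integral over $\I^2$. So $F$ is not undominated.
\end{proof}

A set $A$ as in (b) will be called a \emph{carrier} of $F$.

\section{Gaps and thin points}\label{s-obst}

As in \cite{OmSk}, we produce two copulas each of which exceeds the other at one of two opposite corners of a rectangle.

\begin{proposition}\label{prop-obstruction}
Suppose that $S$ has a short gap, or that its set of thin points is not marginally null. Then there is a copula $C$ such that $\CC(S,C)$ has no greatest element.
\end{proposition}

\begin{proof}
We first find points $a\le b$ in $S$ with $|b-a|<1$, a probability measure $\kappa$ on $[a,b]$ with bounded marginal densities, and $\eta>0$ such that the points
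\[
 p^*=(a_1-\eta,b_2+\eta),\qquad q^*=(b_1+\eta,a_2-\eta)
\]
lie in $\I^2$ and
\begin{equation}\label{eq-free}
 R(p^*,c)\cap S=R(c,q^*)\cap S=\emptyset\quad\text{for $\kappa$-almost all }c.
\end{equation}

\noindent\textbf{Case 1.} Let $a<b$ be a short gap. Take $\kappa$ uniform on a rectangle $[a',b']$ with $a<a'<b'<b$. The compact sets $[a_1,b_1']\times[a_2',b_2]$ and $[a_1',b_1]\times[a_2,b_2']$ miss $S$, so \eqref{eq-free} holds for small $\eta$.

\noindent\textbf{Case 2.} Let the set of thin points not be marginally null. It is the union of the closed sets $E_k$, $k\ge1$, of those $c\in S$ which have no discordant point of $S$ at sup-distance less than $1/k$. By Proposition \ref{prop-kellerer}, some copula gives positive mass to a compact set $E\subseteq E_k\cap(0,1)^2$ of sup-diameter less than $1/(2k)$, for some $k$. This set is a chain. Let $a$ and $b$ be its least and greatest points, and let $\kappa$ be the normalized restriction of the measure of the copula to $E$. Then \eqref{eq-free} holds for small $\eta<1/(2k)$.

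In both cases put $u=(a_1,b_2)$ and $v=(b_1,a_2)$. Take independent random points $p,c,q$, where $c$ has law $\kappa$, $p$ is uniform on $R(p^*,u)$ and $q$ is uniform on $R(v,q^*)$. Let $\mu_0$ be the sum of the laws of $p\wedge c$, $p\vee c$ and $q$. Let $\nu_0$ be the sum of the laws of $p$, $c\wedge q$ and $c\vee q$. These two measures of mass $3$ have the same marginals, with bounded densities, and they vanish on $[a,b]$. By \eqref{eq-swap}, the distribution function of $\mu_0-\nu_0$ at $z$ is
\[
 \Pr\big(z\in R(p,c)\big)-\Pr\big(z\in R(c,q)\big).
\]
It equals $0$ on $S$ by \eqref{eq-free}, it equals $1$ at $u$, and it equals $-1$ at $v$.

For small $\varepsilon>0$, subtracting the marginals of $\varepsilon\mu_0$ from Lebesgue measure leaves positive measures $\alpha,\beta$ of mass $1-3\varepsilon$ with
\[
 \alpha([a_1,b_1])+\beta([a_2,b_2])\le|b-a|\le1-3\varepsilon .
\]
So we can couple the part of $\alpha$ on $[a_1,b_1]$ with a part of $\beta$ outside $[a_2,b_2]$, and couple the remainders arbitrarily. This gives a measure $\rho$ with marginals $\alpha,\beta$ and $\rho([a,b])=0$. The measures $\rho+\varepsilon\mu_0$ and $\rho+\varepsilon\nu_0$ define copulas $C$ and $D$ which agree on $S$ and satisfy $V_C([a,b])=0$ and $D(v)=C(v)+\varepsilon$. A copula $G\in\CC(S,C)$ above both of them would have
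\[
 V_G([a,b])\le C(a)+C(b)-C(u)-D(v)=-\varepsilon ,
\]
which is impossible.
\end{proof}

When neither obstruction is present, staircases can be assembled by a covering argument.

\begin{proposition}\label{prop-staircase}
Suppose that the set of thin points of $S$ is marginally null. If $a\le b$ are in $S$ and $[a,b]$ contains no gap of $S$, then $\Delta(a,b)=0$.
\end{proposition}

\begin{proof}
Take a maximal chain in $S\cap[a,b]$. It is compact and contains $a$ and $b$. Parametrize it as $c(\lambda)=(x(\lambda),y(\lambda))$ with $x(\lambda)+y(\lambda)=\lambda$, where $\lambda$ runs over a compact set $\Lambda$. Extend $x$ and $y$ linearly over the bounded complementary intervals of $\Lambda$. Both functions are non-decreasing and $1$-Lipschitz. On each complementary interval one of them is constant, since the chain is maximal and there are no gaps.

For $\lambda_1\le\lambda_2$ in $\Lambda$ write $d(\lambda_1,\lambda_2)=\Delta(c(\lambda_1),c(\lambda_2))$. We have $d(\lambda_1,\lambda_2)\le\lambda_2-\lambda_1$, and any finite number of complementary intervals can be crossed at no cost. Hence
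\begin{equation}\label{eq-cost}
 d(\lambda_1,\lambda_2)\le\Leb(\Lambda\cap[\lambda_1,\lambda_2]).
\end{equation}

Fix $\varepsilon>0$. Call a nondegenerate interval $[\lambda_1,\lambda_2]$ with endpoints in $\Lambda$ \emph{cheap} if $d(\lambda_1,\lambda_2)\le\varepsilon(\lambda_2-\lambda_1)$. We claim that almost every $\lambda\in\Lambda$ lies in arbitrarily short cheap intervals. We may assume that $\lambda$ is a density point of $\Lambda$ at which $x$ and $y$ are differentiable.

\noindent\textbf{Case 1.} If $x'(\lambda)y'(\lambda)=0$, a single step shows that $[\lambda,\lambda_2]$ is cheap for all $\lambda_2\in\Lambda$ slightly larger than $\lambda$.

\noindent\textbf{Case 2.} Let both derivatives be positive. For a Borel null set $Z$ we have $\int\mathbf 1_Z(x)\,x'=\int\mathbf 1_Z(y)\,y'=0$. So, for almost every such $\lambda$, the point $c(\lambda)$ is not thin. By symmetry we may then assume that there are points $r\in S$ arbitrarily close to $c(\lambda)$ with $r\searrow c(\lambda)$. Put
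\[
 \lambda_1=\max\{\tau\in\Lambda\mid x(\tau)\le r_1\},\qquad
 \lambda_2=\min\{\tau\in\Lambda\mid y(\tau)\ge r_2\}.
\]
The derivatives are positive and $\Lambda$ accumulates at $\lambda$ from both sides. Hence these numbers exist for $r$ near $c(\lambda)$ and tend to $\lambda$ as $r\to c(\lambda)$. Also $\lambda_1<\lambda<\lambda_2$ and $c(\lambda_1)\le r\le c(\lambda_2)$. Since $x$ is $1$-Lipschitz, the interval $(\lambda_1,\lambda_1+r_1-x(\lambda_1))$ lies to the left of $\lambda$ and misses $\Lambda$. The same argument applies to $y$ on the right of $\lambda$. Passing through $r$ we get
\[
 d(\lambda_1,\lambda_2)\le(r_1-x(\lambda_1))+(y(\lambda_2)-r_2)\le\Leb([\lambda_1,\lambda_2]\setminus\Lambda).
\]
As $\lambda$ is a density point, the claim follows.

By Vitali's covering theorem, finitely many disjoint cheap intervals cover $\Lambda$ up to a set of measure $\varepsilon$. Using \eqref{eq-cost} on the remaining intervals we obtain $\Delta(a,b)\le2\varepsilon+\varepsilon$.
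\end{proof}

\section{Undominated distributions for sets with staircases}\label{s-unique}

In this section $F$ and $G$ are undominated members of $\CC(S,F)$, with measures $\mu$ and $\nu$ and carriers $A$ and $B$. We make two assumptions:
\begin{itemize}
\item[(S)] $\Delta(a,b)=0$ for all $a\le b$ in $S$ with $|b-a|<1$;
\item[(P)] $\mu$ and $\nu$ give positive mass to every rectangle $[a,b]\subseteq(0,1)^2$ with $|b-a|\ge1$.
\end{itemize}
Copulas can violate (P) only when $|b-a|=1$, and a perturbation of the marginals will dispose of this case in Section \ref{s-main}. All our assumptions are preserved when the two coordinates are interchanged.

Our aim is to prove $F=G$. Put $H=G-F$ and $\sigma=\mu-\nu$, and let $\ell$ be a bound for the marginal densities. Then $H$ vanishes on $S$, it is $\ell$-Lipschitz in each variable, and
\begin{equation}\label{eq-sigma}
 \sigma([a,b])=H(a_1,b_2)+H(b_1,a_2)-H(a)-H(b).
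\end{equation}

\begin{lemma}\label{lem-pinch}
Let $p\searrow q$ and $z$ be points of $\I^2$. Suppose that each $r\in S\cap R(p,q)$ satisfies $r<z$ or $r>z$, and that both cases occur. Then neither $p$ nor $q$ belongs to $A\cup B$.
\end{lemma}

\begin{proof}
Let $s<z<t$ be any points of $S\cap R(p,q)$. The compact set $S\cap[s,t]$ has positive distance from the horizontal and vertical lines through $z$. Every finite chain in $S$ from $s$ to $t$ has a step which crosses both lines. Hence $\Delta(s,t)>0$, and (S) gives $|t-s|\ge1$.

Let $x^*$ be the infimum of $t_1$ and $y^*$ the supremum of $s_2$ over all such points. The open rectangle $R=(p_1,x^*)\times(y^*,p_2)$ misses $S$. Its half-perimeter is at least $1$, since $(t_1-p_1)+(p_2-s_2)\ge|t-s|$. If $p\in A$, then the closure of $R$ lies in $(0,1)^2$, so by (P) there is $r\in A\cap R$. But $R(p,r)\subseteq R$, contrary to the definition of a carrier. The same argument applies to $B$ and, after interchanging the coordinates, to $q$.
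\end{proof}

For $a\le b$ in $S$ consider the closed sets
\begin{align*}
 \LL(a,b)&=\{p\in[a,b]\mid \text{there is no }r\in S\cap[a,b]\text{ with }p\searrow r\},\\
 \UU(a,b)&=\{p\in[a,b]\mid \text{there is no }r\in S\cap[a,b]\text{ with }r\searrow p\}.
\end{align*}
They are the parts of $[a,b]$ below and above $S$. For a track, the mass below $S$ is the free function $\psi$ of \cite{OmSk}. The next lemma says that staircases remove this freedom. Telescoping sums like the one in its proof were used along the diagonal in \cite{KoMoSt}.

\begin{lemma}\label{lem-below}
For all $a\le b$ in $S$ we have
\[
 \sigma(\LL(a,b))=H(b_1,a_2),\qquad \sigma(\UU(a,b))=H(a_1,b_2).
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\LL=\LL(a,b)$. Let $\Gamma$ be a finite chain $a=(x_0,y_0)\le\dots\le(x_n,y_n)=b$ in $S$. Let $O(\Gamma)\supseteq\LL$ be the set of $p\in[a,b]$ such that $p\searrow r$ for no $r\in\Gamma$. Up to finitely many segments it is the union of the rectangles $[x_{i-1},x_i]\times[a_2,y_i]$. By \eqref{eq-sigma},
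\begin{equation}\label{eq-telescope}
 \sigma(O(\Gamma))=H(b_1,a_2)+\sum_{i=1}^nH(x_{i-1},y_i).
\end{equation}

The set $S\cap\LL$ is a chain containing $a$ and $b$. If $p\in[a,b]\setminus\LL$, then $p\searrow r$ for some $r\in S\cap\LL$. Indeed, take $r'\in S\cap[a,b]$ with $p\searrow r'$, and maximize $r_1-r_2$ over those $r\in S\cap[a,b]$ with $r_1\ge r_1'$ and $r_2\le r_2'$. Choose finite sets $\{a,b\}\subseteq\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ whose union is a dense subset of $S\cap\LL$. Then $O(\Gamma_k)$ decreases to $\LL$, and $\LL\subseteq O(\Gamma)\subseteq O(\Gamma_k)$ whenever $\Gamma\supseteq\Gamma_k$. So it is enough to refine each $\Gamma_k$ to chains $\Gamma$ for which the sum in \eqref{eq-telescope} is arbitrarily close to zero.

\noindent\textbf{Step 1.} As $H$ vanishes on $S$,
\[
 |H(x_{i-1},y_i)|\le\ell\min\{x_i-x_{i-1},\,y_i-y_{i-1}\}.
\]
So a step with $\Delta=0$ can be refined to make its contribution arbitrarily small. By (S) this proves the lemma when $|b-a|<1$.

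\noindent\textbf{Step 2.} Let $s<t$ be a gap of $S$ and $u=(s_1,t_2)$. We show that $H(u)=0$, so that a gap contributes nothing to the sum. Note that $u\notin S$, and that $|t-s|\ge1$ by (S). Let $u^\leftarrow$ and $u^\uparrow$ be the nearest points of $S$ straight to the left of $u$ and straight above $u$. Since $[s,t]\subseteq(0,1)^2$,
\[
 |u^\uparrow-u^\leftarrow|\le s_1+1-t_2<2-|t-s|\le1 .
\]
By Step 1, $H(u)=\sigma(\LL(u^\leftarrow,u^\uparrow))$.

Let $p\in\LL(u^\leftarrow,u^\uparrow)$ lie in the interior of $[u^\leftarrow,u^\uparrow]$. Then $S$ misses $R(p,u)$ and the two closed sides of this rectangle which meet at $u$. So for small $\theta>0$ the point $z=u+(\theta,-\theta)$ satisfies $s<z<t$, and $S$ misses $(p_1,z_1]\times[z_2,p_2)$. The compact set $[z_1,t_1]\times[s_2,z_2]$ also misses $S$. Hence so does $[z_1,q_1]\times[q_2,z_2]$, where $q=(t_1+\eta,s_2-\eta)$ and $\eta>0$ is small. As $s,t\in R(p,q)$, Lemma \ref{lem-pinch} gives $p\notin A\cup B$. Thus $\LL(u^\leftarrow,u^\uparrow)$ is null for $\mu$ and $\nu$, and $H(u)=0$.

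\noindent\textbf{Step 3.} Any step $s\le t$ of $\Gamma_k$ can be refined into finitely many steps, each of which has length less than $1$, or is parallel to an axis, or is a gap. To see this, take a maximal chain in $S\cap[s,t]$. In each strip $j/2\le x+y\le(j+1)/2$, $j=0,\dots,3$, that the chain meets, keep its least and its greatest point. Two consecutive points kept either lie in one strip or have no other point of $S$ in their rectangle. Steps 1 and 2 now complete the proof.
\end{proof}

Fix $z\notin S$. Let $z^\leftarrow,z^\uparrow,z^\rightarrow,z^\downarrow$ be the nearest points of $S$ in the four axis directions, and put
\[
 P=\LL(z^\leftarrow,z^\uparrow),\qquad Q=\UU(z^\downarrow,z^\rightarrow).
\]
These regions lie to the upper left and to the lower right of $z$. Let $\Sigma$ be the set of maximal elements of $\{r\in S\mid r\le z\}$, and $\Theta$ the set of minimal elements of $\{r\in S\mid r\ge z\}$. Then $z^\leftarrow,z^\downarrow\in\Sigma$ and $z^\uparrow,z^\rightarrow\in\Theta$. By compactness, every $r\in S$ with $r\le z$ satisfies $r\le s$ for some $s\in\Sigma$, and dually for $\Theta$. For $s\in\Sigma$ and $t\in\Theta$ define
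\begin{align*}
 P_s&=\{p\in P\mid p_1\ge s_1\},& Q_s&=\{q\in Q\mid q_2\ge s_2\},\\
 P^t&=\{p\in P\mid p_2\le t_2\},& Q^t&=\{q\in Q\mid q_1\le t_1\}.
\end{align*}

\begin{corollary}\label{cor-hooks}
We have $H(z)=\sigma(P)=\sigma(Q)$ and, for $s\in\Sigma$ and $t\in\Theta$,
\begin{align*}
 H(z)&=\sigma(P_s)+\sigma([s,z])+\sigma(Q_s),\\
 H(z)&=\sigma(P^t)+\sigma([z,t])+\sigma(Q^t).
\end{align*}
\end{corollary}

\begin{proof}
The first claim is a case of Lemma \ref{lem-below}. By maximality, $[s,z]\cap S=\{s\}$, and in particular $s_1\ge z_1^\leftarrow$ and $s_2\ge z_2^\downarrow$. So $\LL(s,z^\uparrow)=[s,z]\cup P_s$ and $\UU(s,z^\rightarrow)=[s,z]\cup Q_s$. Lemma \ref{lem-below} and \eqref{eq-sigma} give
\[
 2\sigma([s,z])+\sigma(P_s)+\sigma(Q_s)=H(z_1,s_2)+H(s_1,z_2)=\sigma([s,z])+H(z).
\]
For $t$ use $\LL(z^\leftarrow,t)=[z,t]\cup P^t$ and $\UU(z^\downarrow,t)=[z,t]\cup Q^t$ in the same way.
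\end{proof}

We combine these identities by winding around $z$. Given a sequence $\omega=(s^1,t^1,\dots,s^m,t^m)$ with $s^j\in\Sigma$ and $t^j\in\Theta$, put
\begin{gather*}
 X_0=P_{s^1},\qquad X_j=P^{t^j}\cap P_{s^{j+1}}\quad(1\le j<m),\qquad X_m=P^{t^m},\\
 Y_j=Q_{s^j}\cap Q^{t^j}\quad(1\le j\le m).
\end{gather*}
For the empty sequence let $m=0$ and $X_0=P$. For a signed measure $\rho$ let
\begin{equation}\label{eq-weight}
 W_\omega(\rho)=\sum_{j=0}^m\rho(X_j)+\sum_{j=1}^m\Big(\rho([s^j,z])+\rho(Y_j)+\rho([z,t^j])\Big).
\end{equation}
We call $\omega$ a \emph{spiral at $z$} if
\begin{equation}\label{eq-spiral}
 Q_{s^j}\cup Q^{t^j}=Q\quad(1\le j\le m),\qquad P^{t^j}\cup P_{s^{j+1}}=P\quad(1\le j<m).
\end{equation}
Suppose that \eqref{eq-spiral} holds up to $(\mu+\nu)$-null sets. Adding the identities of Corollary \ref{cor-hooks} for the $2m$ points of $\omega$ gives $2mH(z)=(2m-1)H(z)+W_\omega(\sigma)$, that is,
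\begin{equation}\label{eq-key}
 H(z)=W_\omega(\sigma).
\end{equation}
This holds for $m=0$ as well.

\begin{proposition}\label{prop-unique}
Under assumptions \textup{(S)} and \textup{(P)} we have $F=G$.
\end{proposition}

\begin{proof}
By symmetry it suffices to show $H(z)\le0$ for $z\notin S$. This follows from Corollary \ref{cor-hooks} if $\mu(P)=0$ or $\mu(Q)=0$, so let both be positive. Given $\varepsilon>0$, we will construct $\omega$ satisfying \eqref{eq-spiral} up to $(\mu+\nu)$-null sets with $W_\omega(\mu)\le6\varepsilon$. Then \eqref{eq-key} gives $H(z)\le6\varepsilon$. We delete from $A$ the horizontal and vertical lines through $z$.

\noindent\textbf{Step 1: two kinds of pairs.} Call a pair $(p,q)\in P\times Q$ \emph{low} if $p_1<s_1$ and $q_2<s_2$ for some $s\in\Sigma$. Call it \emph{high} if $p_2>t_2$ and $q_1>t_1$ for some $t\in\Theta$. Both conditions are open, and they have the following properties.
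\begin{enumerate}[(i)]
\item Being low depends only on $p_1$ and $q_2$ and persists when they decrease. Being high depends only on $p_2$ and $q_1$ and persists when they increase.
\item If $p,q\in A$, the pair is low or high.
\item If $p$ or $q$ lies in $A\cup B$, the pair is not both low and high.
\end{enumerate}
Property (i) is clear. By the definitions of $P$ and $Q$, every $r\in S\cap R(p,q)$ satisfies $r<z$ or $r>z$. The pair is low in the first case and high in the second, which gives (ii). If a pair is both low and high, the corresponding points $s$ and $t$ lie in $R(p,q)$. So (iii) follows from Lemma \ref{lem-pinch}.

\noindent\textbf{Step 2: blocks.} Choose nonempty compact sets $K\subseteq A\cap P$ and $L\subseteq A\cap Q$ with $\mu(P\setminus K)<\varepsilon$ and $\mu(Q\setminus L)<\varepsilon$. The low and the high pairs partition $K\times L$ into two relatively open sets. Hence, for $p\in K$, the set
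\[
 L(p)=\{q\in L\mid (p,q)\text{ is low}\}
\]
and its complement in $L$ are compact, and $p\mapsto L(p)$ is locally constant. This map therefore has finitely many values. By (i) they are nested, say $L_1\subsetneq\dots\subsetneq L_m$. The sets $K_j=\{p\in K\mid L(p)=L_j\}$ are nonempty and compact. Applying (i) to low and to high pairs, we see that
\begin{equation}\label{eq-order}
 p'<p\qquad\text{whenever }p\in K_i,\ p'\in K_j,\ i<j.
\end{equation}
Fix points $p^j\in K_j$ for $1\le j\le m$ and $q^j\in L_{j+1}\setminus L_j$ for $1\le j<m$.

\noindent\textbf{Step 3: choice of $\omega$.} Let $p$ be a rightmost point of $K_j$, and put
\[
 \beta=\sup\{s_2\mid s\in\Sigma,\ s_1>p_1\}.
\]
The set is nonempty because of $z^\downarrow$. The open rectangle $(p_1,z_1)\times(\beta,p_2)$ misses $S$, by the definitions of $P$ and $\beta$. Its upper left corner $p$ is in $A$, so it misses $A$ as well. Hence $\mu([s,z])\le\ell(\beta-s_2)$ for each $s\in\Sigma$ with $s_1>p_1$. Moreover, $q_2<\beta$ on the compact set $L_j$. Taking $s_2$ close to $\beta$ we obtain $s^j\in\Sigma$ with
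\begin{equation}\label{eq-s}
 K_j\cap P_{s^j}=\emptyset,\qquad L_j\cap Q_{s^j}=\emptyset,\qquad \mu([s^j,z])<\varepsilon/m .
\end{equation}
Next let $p$ be a lowest point of $K_j$ and $\alpha=\inf\{t_1\mid t\in\Theta,\ t_2<p_2\}$. The same argument with the rectangle $(p_1,\alpha)\times(z_2,p_2)$ yields $t^j\in\Theta$ with
\begin{equation}\label{eq-t}
 K_j\cap P^{t^j}=\emptyset,\qquad (L\setminus L_j)\cap Q^{t^j}=\emptyset,\qquad \mu([z,t^j])<\varepsilon/m .
\end{equation}
A point of $Q\setminus(Q_{s^j}\cup Q^{t^j})$ forms with $p^j$ a pair which is both low and high. So does a point of $P\setminus(P^{t^j}\cup P_{s^{j+1}})$ with $q^j$. By (iii), condition \eqref{eq-spiral} holds up to $(\mu+\nu)$-null sets.

\noindent\textbf{Step 4: the estimate.} By \eqref{eq-order}, \eqref{eq-s} and \eqref{eq-t}, each $X_j$ misses $K$ and each $Y_j$ misses $L$. As $m$ depends on $\varepsilon$, we still have to bound the overlaps of these sets. Let $i<j<k$.

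Suppose that $p\in A\cap X_i\cap X_k$. Then
\[
 p_1\ge s_1^{i+1}>p_1^{i+1}\ge p_1^j,\qquad p_2\le t_2^k<p_2^k\le p_2^{j+1}.
\]
The pair $(p^j,q^j)$ is not low and $(p^{j+1},q^j)$ is not high. By (i), the pair $(p,q^j)$ is neither low nor high, contrary to (ii).

Suppose that $q\in A\cap Y_i\cap Y_k$. Since $q^j\in L_k$ and $q^{j-1}\in L\setminus L_i$,
\[
 q_2\ge s_2^k>q_2^j,\qquad q_1\le t_1^i<q_1^{j-1}.
\]
The pair $(p^j,q^j)$ is not low and $(p^j,q^{j-1})$ is not high. So $(p^j,q)$ is neither low nor high, again contrary to (ii).

Thus a point of $A$ lies in at most two of the sets $X_j$ and in at most two of the sets $Y_j$. We conclude that
\[
 W_\omega(\mu)\le2\mu(P\setminus K)+2\mu(Q\setminus L)+2\varepsilon\le6\varepsilon.\qedhere
\]
\end{proof}

\section{All sets that always admit a greatest copula}\label{s-main}

We can now put the pieces together.

\begin{theorem}\label{thm-main}
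Let $S\subseteq\I^2$ be closed and contain the boundary of $\I^2$. Then the following are equivalent:
\begin{enumerate}[(a)]
\item For every copula $C$, the set $\CC(S,C)$ has a greatest element.
\item $S$ has no short gap and its set of thin points is marginally null.
\item $\Delta(a,b)=0$ for all $a\le b$ in $S$ with $|b-a|<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop-obstruction} gives (a)$\implies$(b), and Proposition \ref{prop-staircase} gives (b)$\implies$(c).

Assume (c) and let $C$ be a copula. Put $g(x)=3x^2-2x^3$, $\Phi(x,y)=g(x)g(y)$ and $F_\varepsilon=(1-\varepsilon)C+\varepsilon\Phi$ for $0<\varepsilon<1$. Both marginal distribution functions of $F_\varepsilon$ equal $g_\varepsilon(x)=(1-\varepsilon)x+\varepsilon g(x)$. They satisfy $g_\varepsilon(w)+g_\varepsilon(1-w)=1$ and
\[
 g_\varepsilon(x+w)-g_\varepsilon(x)=g_\varepsilon(w)+6\varepsilon xw(1-x-w).
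\]
Let $[a,b]\subseteq(0,1)^2$ have sides $w,h$ with $w+h\ge1$; both are positive. Every $G\in\CC(S,F_\varepsilon)$ satisfies
\begin{align*}
 \mu_G([a,b])&\ge g_\varepsilon(b_1)-g_\varepsilon(a_1)+g_\varepsilon(b_2)-g_\varepsilon(a_2)-1\\
 &>g_\varepsilon(w)+g_\varepsilon(h)-1\ge0 .
\end{align*}
So (P) holds throughout $\CC(S,F_\varepsilon)$. By Proposition \ref{prop-unique} and Lemma \ref{lem-carrier}(a), this set has exactly one undominated member $G_\varepsilon$, which is its greatest element. In particular,
\[
 G_\varepsilon\ge(1-\varepsilon)D+\varepsilon\Phi\qquad\text{for all }D\in\CC(S,C).
\]
The functions $G_\varepsilon$ have a common Lipschitz constant, so they converge uniformly along a sequence $\varepsilon\to0$. The limit gives non-negative volume to rectangles and equals $C$ on $S\supseteq\partial$. It is therefore a copula in $\CC(S,C)$, and it dominates every $D\in\CC(S,C)$.
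\end{proof}

The map $C(x,y)\mapsto x-C(x,1-y)$ is an order reversing involution on copulas, so the dual problem is solved as well.

\begin{corollary}\label{cor-least}
The set $\CC(S,C)$ has a least element for every copula $C$ if and only if $\{(x,1-y)\mid(x,y)\in S\}$ satisfies the conditions of Theorem \ref{thm-main}.
\end{corollary}

If there are no gaps at all, the spirals compute the greatest copula from any copula that fits the data.

\begin{corollary}\label{cor-formula}
Suppose that $S$ has no gaps and that its set of thin points is marginally null. For every copula $C$, the greatest element of $\CC(S,C)$ is given at $z\notin S$ by
\[
 \overline C(z)=C(z)+\inf\{W_\omega(\mu_C)\mid \omega\text{ is a spiral at }z\},
\]
with $W_\omega$ as in \eqref{eq-weight}.
\end{corollary}

\begin{proof}
By Proposition \ref{prop-staircase}, $\Delta(a,b)=0$ for all $a\le b$ in $S$. So Step 1 alone proves Lemma \ref{lem-below}, and it does so for any two distributions that agree on $S$. Hence \eqref{eq-key} holds for $F=\overline C$, $G=C$ and every spiral. It reads
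\[
 C(z)+W_\omega(\mu_C)=\overline C(z)+W_\omega(\mu_{\overline C}).
\]
It remains to see that $\inf_\omega W_\omega(\mu_{\overline C})=0$. If $\mu_{\overline C}(P)=0$, take the empty spiral. If $\mu_{\overline C}(Q)=0$, take $(z^\downarrow,z^\rightarrow)$. Otherwise use the construction in Proposition \ref{prop-unique}, which depends on (P) and on $B$ only through property (iii). The situation of Lemma \ref{lem-pinch} forces $\Delta(s,t)>0$ and so cannot occur now. Thus no pair is both low and high, and the sequence constructed there satisfies \eqref{eq-spiral} exactly.
\end{proof}

In the examples, $\partial$ is added to the set without further mention. Decreasing sets and product sets plainly satisfy condition (c), which recovers the existence results of \cite{Tank,Carl}.

\begin{example}\label{ex-quasi}
The set $\{(\frac13,\frac13),(\frac23,\frac13),(\frac23,\frac23)\}$ has no gaps, so it always admits a greatest copula. Prescribe the values $0,\frac13,\frac13$, which are taken by the copula of $(U,U+\frac23\bmod1)$ with $U$ uniform. Since $[\frac13,\frac23]^2$ has non-negative volume, every copula with these values vanishes at $(\frac13,\frac23)$. The greatest quasi-copula of \cite[Theorem 1]{Tank} equals $\frac13$ there.
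\end{example}

\begin{example}
Let $\varphi$ be an increasing homeomorphism of $\I$. Its graph has no gaps, and all of its points in $(0,1)^2$ are thin. The graph is marginally null exactly when $\varphi$ maps the complement of some null set onto a null set. So a track always admits a greatest copula if and only if $\varphi'=0$ almost everywhere.
\end{example}

\begin{example}
A closed convex set $K$ with nonempty interior has no gaps. Let $c\in K$ be thin. By convexity no point of $K$ is discordant with $c$. The interior of $K$ is connected, so it lies in $\{r\mid r<c\}$ or in $\{r\mid r>c\}$, and $c$ is the greatest or the least point of $K$. Hence $K$ contains at most two thin points. The same applies to its reflection. So copulas with given values on any convex body have both a greatest and a least element, provided there is at least one such copula.
\end{example}

\begin{example}
Suppose a copula may be modified only inside an open ellipse $\{f<1\}\subseteq(0,1)^2$, where
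\[
 f(x,y)=\alpha^2(x-x_0)^2-2\varrho\alpha\beta(x-x_0)(y-y_0)+\beta^2(y-y_0)^2
\]
with $\alpha,\beta>0$ and $|\varrho|<1$. So $S$ is the complement of the ellipse. It has no thin points in $(0,1)^2$, because the ellipse is convex. If $\varrho\ge0$, then $f(a)+f(b)\le f(a_1,b_2)+f(b_1,a_2)$ for $a\le b$. Hence there are no gaps, and a greatest modification always exists. If $\varrho<0$, the two boundary points of the form $(x_0,y_0)\pm\theta(1/\alpha,1/\beta)$ make a gap. When the ellipse is small, this gap is short and some copula has no greatest modification.
\end{example}

\section{Undominated copulas with finitely many given values}\label{s-finite}

Let $T\subseteq(0,1)^2$ be finite. Its gaps are defined as in Definition \ref{def-main}, and they are the gaps of $T\cup\partial$. By Theorem \ref{thm-main}, $T$ always admits a greatest copula if and only if it has no short gap. To measure the failure we introduce two numbers.

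Let $d(T)$ be the largest $k$ such that, for some copula $C$, the set of undominated members of $\CC(T\cup\partial,C)$ contains a homeomorphic copy of $[0,1]^k$. Let $\gamma(T)$ be the least number of points of $(0,1)^2$ whose addition to $T$ gives a set without gaps.

\begin{theorem}\label{thm-finite}
For every finite $T\subseteq(0,1)^2$ we have $d(T)\le\gamma(T)$. If $T\subseteq(0,\frac12)\times(\frac12,1)$, then $d(T)=\gamma(T)$.
\end{theorem}

\begin{proof}
Let $T'\supseteq T$ be finite and without gaps. A copula which is undominated given its values on $T$ is also undominated given its values on $T'$. By Theorem \ref{thm-main} it is the greatest copula with these values on $T'$. So, for fixed values on $T$, evaluation on $T'\setminus T$ is a continuous injection of the undominated copulas into $\mathbb R^{T'\setminus T}$. Invariance of domain gives $d(T)\le\gamma(T)$.

Now let $\emptyset\ne T\subseteq(0,\frac12)\times(\frac12,1)$. Form the grid determined by $\partial$ and the horizontal and vertical lines through $T$. We build a set $T^*$ by the signed greedy algorithm of \cite{DHIKP}. Visit the interior grid points row by row from the bottom, and from right to left within a row. Accept a point $u$ if it belongs to $T$ or is the upper left corner of a gap $a<b$ of the set accepted so far. All other grid points of a rectangle are visited before its upper left corner. So the final set $T^*$ has no gaps, and each $u\in T^*\setminus T$ comes with earlier points $a<b$ such that
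\begin{equation}\label{eq-greedy}
 u=(a_1,b_2),\qquad [a,b]\cap T^*=\{a,b,u\}.
\end{equation}
It suffices to prove $d(T)\ge\#(T^*\setminus T)$.

Call a cell of the grid \emph{active} if its lower right corner lies in $T^*\cup\partial$. A \emph{table} is a function on the grid points which has the boundary values of a copula, gives non-negative volume to the active cells, and gives volume zero to the others.

There is a table for which all active cells have positive volume. Give a small volume $\varepsilon$ to each cell with lower right corner in $T^*$. Complete each column but the last to the required sum by its bottom cell, and each row but the bottom one by its last cell. The bottom right cell then receives $y_*-x^*+\varepsilon\,\#T^*>0$, where $y_*$ is the least ordinate and $x^*$ the largest abscissa in $T$.

Keep the values of this table on $T$, and change those on $T^*\setminus T$ slightly but arbitrarily. The values at the remaining interior grid points are determined one after another, starting from the upper left, by the zero volumes of the inactive cells. We obtain tables $q$ which depend affinely and injectively on a point of a small cube of dimension $\#(T^*\setminus T)$.

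Each table $q$ extends to a copula by bilinear interpolation. The grid has no gaps, so there is a greatest extension $C_q$ (this is Carley's copula \cite{Carl}). For each $z$, the function $q\mapsto C_q(z)$ is concave with values in $\I$. It is therefore Lipschitz on a smaller concentric cube, with a constant independent of $z$. Thus $q\mapsto C_q$ embeds the smaller cube.

It remains to show that $C_q$ is undominated. Let $D\ge C_q$ be a copula equal to $C_q$ on $T$, and put $H=D-C_q\ge0$. Then $V_H\ge0$ on inactive cells. We show that $H=0$ on $T^*$ by induction in the order of acceptance. For $u,a,b$ as in \eqref{eq-greedy}, all cells in $[a,b]$ are inactive. Hence
\[
 0\le V_H([a,b])=-H(u)-H(b_1,a_2),
\]
so $H(u)=0$. Next visit the other interior grid points $u$ row by row from the top, and from left to right. The cell with lower right corner $u$ is inactive, and $H$ is already known to vanish at its other three corners. Its volume is $-H(u)$, so $H(u)=0$. Thus $D$ extends $q$, which gives $D\le C_q$.
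\end{proof}

For a strictly increasing chain of $n$ points we have $\gamma(T)=n-1$, and the values at the added corners are a discrete form of the function $\psi$ of \cite{OmSk}. In general there can be many more parameters than given values. The two estimates of $\gamma$ used below are standard in the theory of binary search trees \cite{Wilb,DHIKP}; we include their short proofs.

\begin{corollary}
If $T\subseteq(0,1)^2$ has $n\ge1$ points, then $d(T)\le n\log_2n$. If $n$ is a power of $2$, there is such a set with $d(T)\ge\frac12n\log_2n$. The maximum of $d(T)$ over sets of $n$ points has order $n\log n$.
\end{corollary}

\begin{proof}
For $n\ge2$ choose a vertical line through a point of $T$ with at most $n/2$ points strictly on each side. Add the horizontal projections of all points of $T$ onto this line, and treat the two open sides recursively. All added points lie in rows of $T$, so the rectangle of a gap cannot meet the line. By induction no gap remains, and at most $n+n\log_2(n/2)=n\log_2n$ points are added.

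Let $n=2^k$. Take the points $(i,i')$, $0\le i<n$, where $i'$ is obtained by reversing the $k$ binary digits of $i$, and rescale them to a set $T\subseteq(0,\frac12)\times(\frac12,1)$. Let $T'\supseteq T$ be finite and without gaps. Any $a\le b$ in $T'$ are joined by a chain in $T'$ with steps parallel to the axes, as a maximal chain shows.

Consider a dyadic block of $2^j$ consecutive columns of $T$, where $1\le j\le k$. Separate its halves by a vertical line missing $T'$. Listed by height, the points of the block alternate between the left and the right half, starting on the left. They form $2^{j-1}$ pairs $a<b$ with disjoint ranges of heights. Each pair yields two points of $T'$ which are consecutive in their row, lie within the span of the block, and are separated by its line. Different blocks yield different pairs of consecutive points, since two blocks are either disjoint or one lies in a half of the other. So there are at least $kn/2$ such pairs. On the other hand, $T'$ has at least $n$ rows, so there are at most $\#T'-n$ of them. Hence $d(T)=\gamma(T)\ge kn/2$.

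For general $n$ use the largest power of $2$ not exceeding $n$, and add further points of the same quarter. Each of them lowers $\gamma$ by at most one.
\end{proof}

We end with two questions that are not treated here. A set which violates the conditions of Theorem \ref{thm-main} may still admit a greatest copula for particular values, and one would like to describe these values for general sets, as \cite{KoMoSt,OuSuZh} do for tracks. It would also be interesting to know what replaces staircases for copulas in three or more dimensions.

\end{document}
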